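# The Cost of Disentangling: Minimax Rates for Disentangled Feature Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentangled feature importance (DFI), introduced by Du, Roeder and Wasserman, scores dependent covariates after transporting them to independent latent coordinates. Its inference theory asks that the transport be estimated faster than $n^{-1/4}$. Over Hölder classes, such conditions can usually be weakened by higher-order corrections. We show that for unregularized DFI this one cannot. Suppose the Brenier map is $s$-Hölder in dimension $d\ge3$, so that it can be estimated at rate $r_n=n^{-s/(2s+d-2)}$. For $\alpha$-Hölder regression functions with $\alpha\le1$, the minimax rate for DFI is $n^{-1/2}+r_n^{2\alpha}$ up to logarithms, even if the regression function is known and the response is noiseless. For regression trees, and already for a single split, the rate is $r_n$: one score is as hard to estimate as the whole map. The nonparametric lower bounds hold for Gaussian and uniform reference laws. For the uniform reference we construct matching estimators of the latent scores when $s>1$, and of the attributed scores when $s\ge3$.

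## 1 Introduction

An importance score for dependent covariates is determined by two objects, the regression function $\mu(x)=\mathbb E[Y\mid X=x]$ and the law of $X$. In post-hoc interpretation the first is often at hand, because it is the predictor under study. The second must be learned. We determine what this costs for the disentangled feature importance of Du et al. (2025).

DFI transports $X$ to a vector $Z=T(X)$ with independent coordinates, scores each $Z_j$, and passes the scores back to the covariates. Du et al. (2025) give linear expansions whose remainders are quadratic in the nuisance errors. For the Brenier map and a Lipschitz $\mu$ (their Appendix D), the remainder contains the squared error of $\hat T$. It is negligible at the root-$n$ scale when $T$ is estimated faster than $n^{-1/4}$.

One might expect a better estimator to remove this condition, as happens for integral functionals of a smooth density. The obstacle is geometric. The score of $Z_j$ measures how $\mu$ varies along the curves $z_j\mapsto T^{-1}(z)$, and the data locate these curves only to within $r_n$. Variation of $\mu$ on shorter scales may run along the curves or across them, and the sample cannot tell which.

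### 1.1 Motivating examples

In both examples $\mu$ depends on $x_1$ alone, so the leave-one-covariate-out importance of $X_2$ is zero under every design.

**Example 1 (A decision stump).** Let $\mu(x)=\operatorname{sign}(x_1)$. In latent coordinates the split becomes a graph $z_1=\xi(z_{-1})$, and the score of $Z_2$ is
$$2\,\mathbb E\,|F(\xi(Z_{-1}))-F(\xi(Z'_{-1}))|.$$
Here $F$ is the distribution function of $Z_1$, and $Z'$ is $Z$ with its second coordinate resampled. This is an $L_1$-type functional of the transport. It fails to be differentiable at independent covariates, where $\xi$ is constant.

**Example 2 (A small oscillation).** The $\alpha$-Hölder function $\frac12\sigma^\alpha\sin(x_1/\sigma)$ has variance of order $\sigma^{2\alpha}$. Under independence, $X_2$ receives none of it. Bending the latent curves by about $\sigma$ hands $X_2$ a constant fraction.

### 1.2 Contributions

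- **Lower bounds with a known regression function.** Theorem 1 gives the lower bound $r_n^{2\alpha}$ for $\alpha$-Hölder functions and $r_n$ for the stump, up to logarithms. It covers both latent and attributed scores. Corollary 1 extends the first bound to latent scores under small entropic regularization.

- **Estimators that correct for the transport.** Theorem 2 turns any suitable pilot map with uniform error $\delta$ into an estimator with error about $n^{-1/2}+\delta^{2\alpha}$. The latent vectors need not be observed, and $\mu$ need not be differentiable.

- **The root-$n$ threshold.** Theorem 3 and Corollary 2 place the threshold at $(4\alpha-2)s=d-2$. For Lipschitz functions this is exactly the condition $r_n=n^{-1/4}$. For trees, and for $\alpha\le1/2$, no finite smoothness of the design permits the root-$n$ rate.

### 1.3 Notation

Write $[d]=\{1,\dots,d\}$. For $\beta=k+\gamma$ with $k$ an integer and $0<\gamma\le1$, the $C^\beta$ norm controls all derivatives of order at most $k$, together with the Hölder seminorms $[\cdot]_\gamma$ of those of order $k$. The Jacobian of $F$ is $DF$, the cofactor matrix of $A$ is $\operatorname{cof}A$, and $A:A'=\operatorname{tr}(A^\top A')$. Constants in $\lesssim$ and $O(\cdot)$, and the constants $c,C>0$, depend only on the model parameters $(d,s,\alpha,M,\lambda,B)$ below. The sample size exceeds a threshold depending on the same parameters.

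## 2 Feature importance as a functional estimation problem

How much nuisance error a functional inherits depends on its regularity and on the nuisance class. For smooth functionals over Hölder classes, higher-order estimators improve on the squared nuisance rate (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008). The squared rate becomes optimal when smoothness is dropped and only a pilot estimate is given (Balakrishnan et al., 2023). Nonsmooth functionals such as the $L_1$ norm are nearly as hard as the nuisance itself (Lepski et al., 1999; Cai and Low, 2011). Intermediate powers of the nuisance rate occur for worst-case functionals of a Gaussian mean (Koltchinskii and Zhilova, 2021). Table 1 places DFI among these cases.

| Functional | Reference | Nuisance class | Minimax rate |
|---|---|---|---|
| Integrated squared density | Bickel and Ritov (1988) | Hölder | faster than $r^2$ |
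| Integrated squared density | Balakrishnan et al. (2023) | ball around a pilot | $r^2$ |
| $L_1$ norm | Lepski et al. (1999) | Hölder | $r$ |
| DFI, $\alpha$-Hölder $\mu$ | this paper | Hölder | $r^{2\alpha}$ |
| DFI, trees | this paper | Hölder | $r$ |

**Table 1.** Rates in terms of the nuisance rate $r$, up to logarithms and the floor $n^{-1/2}$.

In optimal transport, $r_n$ is the minimax rate for the map itself (Hütter and Rigollet, 2021; Manole et al., 2024). Manole et al. (2023) obtain pointwise rates and limit laws by linearizing the Monge–Ampère equation, a device we borrow. Niles-Weed and Rigollet (2022) use moment matching to bound the risk of estimating a transport cost without smoothness. For Shapley importance, the preprint arXiv:2612.43029 (Appendix J) shows that a known stump admits no uniformly consistent estimator if the design density is merely bounded. We know of no earlier minimax rate for DFI under an unknown Brenier map.

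### 2.1 Estimands and model

Let $Q$ be a product reference law and let $S=T^{-1}$. Put $\eta=\mu\circ S$, and let $\Pi_j$ denote averaging over the $j$th coordinate under $Q$. Define
$$v_j=\Pi_j\big[(\eta-\Pi_j\eta)^2\big],\qquad w_{jl}=\Pi_j\big[(\partial_jS_l)^2\big].$$
The latent and attributed scores of Du et al. (2025) are
$$\phi_{Z_j}=\int v_j\,dQ,\qquad \phi_{X_l}=\sum_{j=1}^d\int v_jw_{jl}\,dQ .$$

**Assumption 1 (Data model).** Fix $d\ge3$, $s>1$, $M>0$ and $\lambda>1$.

(i) The reference $Q$ is $\mathcal N_d(0,I)$ or the uniform law on $[-1,1]^d$.

(ii) $X=T^{-1}(Z)$ with $Z\sim Q$ and $T\in\mathcal T_s$. The class $\mathcal T_s$ consists of the maps $T=\mathrm{id}+\nabla u$ with $\|u\|_{C^{s+1}(\mathbb R^d)}\le M$ and $\lambda^{-1}I\preceq DT\preceq\lambda I$. In the uniform case, $u$ is also invariant under reflection in each hyperplane $x_i=\pm1$.

(iii) $|Y|\le1$, and we observe $n$ independent copies of $(X,Y)$.

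Each $T\in\mathcal T_s$ is the gradient of a convex function, so it is the Brenier map from the law of $X$ to $Q$. The Hessian bounds are those of Du et al. (2025). The reflection condition makes $T$ preserve the cube and removes boundary effects.

Their expansions are stated for triples $(Z,X,Y)$ drawn from the true coupling. Here, as in applications, $Z$ is not observed.

We use two classes of regression functions. For $0<\alpha\le1$, the class $\mathcal H^\alpha$ contains the functions with $\|\mu\|_\infty\le1$ and $[\mu]_\alpha\le1$. The class $\mathcal F_B$ contains all averages of regression trees with axis-parallel splits, at most $B\ge2$ leaves, and values in $[-1,1]$.

## 3 Lower bounds

The estimators in this section may depend on $\mu$.

**Theorem 1 (Lower bounds for latent and attributed DFI).** *Under Assumption 1 with either reference law, let $\phi$ be $\phi_{Z_2}$ or $\phi_{X_2}$, and let $Y=\mu(X)$. Then*
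$$\inf_{\hat\phi}\ \sup_{T\in\mathcal T_s}\ \mathbb P\big(|\hat\phi-\phi|\ge c\,\gamma_n\big)\ge\tfrac13$$
*in each of the following cases:*

*(i) $\mu(x)=\frac12\sigma_n^\alpha\sin(x_1/\sigma_n)\in\mathcal H^\alpha$ for a suitable $\sigma_n$, and $\gamma_n=(r_n/\log n)^{2\alpha}$;*

*(ii) $\mu(x)=\operatorname{sign}(x_1)$, and $\gamma_n=r_n(\log n)^{-3/2}$.*

The hard designs are nearly independent: their densities with respect to $Q$ tend uniformly to one. They also satisfy $\mathbb EX=0$ and $\mathbb EY=0$.

The proof uses the moment-matching method of Lepski et al. (1999). In each small cell we displace mass by a sum of random signs, drawn either freely or with their product fixed. The sample cannot detect the parity constraint. The score can, because the constraint raises the characteristic function of the displacement at high frequencies and lowers it nowhere.

**Remark 1 (Away from the null).** The bounds are not caused by the degeneracy of quadratic functionals at zero. Replace $\mu$ by $(\mu+\mu_0)/2$, where $\mu_0$ is a fixed nonzero bump supported in $(3/4,1)^d$. All perturbations in the proof lie in $[-3/4,3/4]^d$, and no axis-parallel line meets both sets. Each of the two scores therefore becomes $\phi/4$ plus a fixed positive constant, and the bounds persist.

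Du et al. (2025) mainly work with the coupling $\pi_\varepsilon$ that minimizes $\mathbb E_\pi|X-Z|^2+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mathbb P_X\otimes Q)$. Its latent scores are computed from $\eta_\varepsilon(z)=\mathbb E_{\pi_\varepsilon}[\mu(X)\mid Z=z]$. Regularization does not help when it smooths on a scale below $r_n$.

**Corollary 1 (Small entropic regularization).** *Theorem 1(i) holds for the entropic latent score of $Z_2$ whenever $0<\varepsilon\le r_n^2/\log^4n$.*

## 4 Statistical estimation and minimax rates

In this section $Q$ is uniform.

### 4.1 Estimation from a pilot map

**Assumption 2 (Pilot estimators).** We are given a $C^\infty$ map $\hat T\in\mathcal T_s$, a function $\hat\mu\in\mathcal H^\alpha$ and a number $\delta\in[n^{-1/2},1/2]$. They are independent of the sample, and $\|\hat T-T\|_\infty\le\delta$.

Infinite differentiability is only a convenience and can be arranged by mollification. Lemma C.3 constructs a pilot with $\delta\lesssim r_n\log^{3/2}n$.

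**Theorem 2 (Transport-corrected estimators).** *Under Assumptions 1 and 2, there are estimators that satisfy, for all $\mu\in\mathcal H^\alpha$ and conditionally on the pilots,*
$$\mathbb E|\hat\phi_{Z_j}-\phi_{Z_j}|\lesssim\mathcal E_n:=n^{-1/2}+\delta^{2\alpha}\log(1/\delta)+\|\hat\mu-\mu\|_{L_2}^2$$
*and, if $s\ge3$,*
$$\mathbb E|\hat\phi_{X_l}-\phi_{X_l}|\lesssim\mathcal E_n+r_n^2 .$$

The main task is to estimate expectations $\mathbb E[a(Z)b(X)]$ without seeing $Z$. Since $a$ and $b$ are only Hölder, neither can be Taylor expanded. We split both into scales and always expand the smoother factor, as in the paraproduct decomposition of Bony (1981). One linear elliptic equation then converts the first-order term into an average over $X$.

### 4.2 Minimax rates

For a class $\mathcal M$ of regression functions, let
$$\mathfrak R_n(\phi,\mathcal M)=\sup_{\mu\in\mathcal M}\ \inf_{\hat\phi}\ \sup_{\mathbb P}\ \mathbb E|\hat\phi-\phi|,$$
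where $\mathbb P$ ranges over the laws in Assumption 1 with regression function $\mu$. This is the minimax risk when $\mu$ is revealed.

**Theorem 3 (Minimax rates).** *Let $Q$ be uniform. Let $\phi$ be any latent score with $s>1$, or any attributed score with $s\ge3$. Then*
$$n^{-1/2}+(r_n/\log n)^{2\alpha}\ \lesssim\ \mathfrak R_n(\phi,\mathcal H^\alpha)\ \lesssim\ n^{-1/2}+r_n^{2\alpha}\log^4n,$$
$$r_n(\log n)^{-3/2}\ \lesssim\ \mathfrak R_n(\phi,\mathcal F_B)\ \lesssim\ r_n(\log n)^{3/2}.$$

The last bound is attained by a plug-in estimator, so for trees any further correction gains at most logarithmic factors. Comparing exponents gives the threshold.

**Corollary 2 (Root-$n$ estimation).** *In the setting of Theorem 3, the rate $n^{-1/2}$ is attainable over $\mathcal H^\alpha$ if $(4\alpha-2)s>d-2$, and unattainable if $(4\alpha-2)s<d-2$. It is never attainable over $\mathcal F_B$. Both impossibility statements hold for all $s>1$ and for the Gaussian reference.*

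For $\alpha=1$, the threshold separates $r_n\ll n^{-1/4}$ from $r_n\gg n^{-1/4}$. The exponent $1/4$ in the condition of Du et al. (2025) therefore cannot be lowered by any estimator based on $(X,Y)$.

**Remark 2 (Unknown regression function).** The lower bounds apply a fortiori when $\mu$ is unknown. By Theorem 2, the Hölder upper bound survives whenever $\mu$ can be estimated with mean squared error $O(n^{-1/2})$. For the additive functions in $\mathcal H^1$, least squares gives $O(n^{-2/3})$. This class contains the functions used in our lower bounds, so its minimax rate is $n^{-1/2}+r_n^2$ up to logarithms.

## 5 Discussion

DFI replaces refitting and conditional sampling by a single transport problem. The statistical price of that problem is the variance that $\mu$ can carry on scales finer than the resolution of the estimated map. This variance is of order $r_n^{2\alpha}$ for Hölder functions and $r_n$ for trees. In particular, the unregularized DFI of a fitted stump admits no confidence interval of length $O(n^{-1/2})$ that is uniformly valid at conventional levels, however smooth the design.

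Some questions remain. Our matching upper bounds require the uniform reference, and $s\ge3$ for attributed scores. We have not determined the logarithmic factors, the boundary case of Corollary 2, or the rate for $\alpha>1$. The estimators establish attainability and are not designed for computation. Finally, the lower bounds do not concern a fixed $\varepsilon>0$. They show that, below the threshold, root-$n$ guarantees for entropic latent scores cannot be uniform as $\varepsilon\to0$.

# Appendix

**Outline.**

| Appendix | Content |
|---|---|
| A | Proofs of Theorem 1 and Corollary 1 |
| B | Proofs of Theorems 2 and 3 |
| C | Supporting lemmas |

## A Proofs of the lower bounds

### A.1 Proof of Theorem 1

Let $q$ be the density of $Q$ and $q_0$ that of one coordinate. Let $Z'$ be $Z$ with its second coordinate resampled.

**Step 1: The designs.** Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\psi(y)=y_1$ on $[-\frac14,\frac14]^d$. Let $K$ be the smallest multiple of 4 exceeding $\log n$. For a small constant $\kappa\le1$, set
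$$N=\big\lceil(n/\log n)^{1/(2s+d-2)}\big\rceil,\qquad h=\frac1{2N},\qquad b=\frac{\kappa h^s}{K}\gtrsim\frac{r_n}{\log n}.$$
The index $k$ ranges over $\{0,\dots,N-1\}\times[N]^{d-1}$ in case (i), and over $\{0\}\times[N]^{d-1}$ in case (ii). Call $C_k=h(k+[-\frac12,\frac12)^d)$ a cell and $h(k+[-\frac14,\frac14]^d)$ its core. All cells lie in $[-\frac34,\frac34]^d\cap\{x_3>0\}$.

For $|\theta_k|\le K$, define $T=\mathrm{id}+\nabla u$ by
$$u=\sum_k\theta_ku_k,\qquad u_k(x)=bh\,\{\psi(x/h-k)+\psi(-x/h-k)\}.$$
The supports are disjoint. Hence $\|u\|_{C^{s+1}}\le C\kappa$, $\|\nabla u\|_\infty\le C\kappa h^s$ and $\|D^2u\|_\infty\le C\kappa h^{s-1}$, with $C$ independent of $\kappa$. So $T\in\mathcal T_s$ for small $\kappa$, after extending $u$ by reflection in the uniform case.

The diffeomorphism $T$ is odd. It is the identity outside the sets $\pm C_k$ and near their boundaries, so it maps each of them onto itself.

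Put $G(z)=\sum_k\theta_k\,\partial_1\psi(z/h-k)$. Since $S=\mathrm{id}-\nabla u\circ S$,
$$S_1(z)=z_1-bG(z)+O(h^{2s-1})\qquad\text{for }z_3>0.\tag{A.1}$$
In both cases $\eta$ is odd, so
$$\phi_{Z_2}=\tfrac12\mathbb E\{\eta(Z)-\eta(Z')\}^2=\mathbb E\big[\{\eta(Z)-\eta(Z')\}^2;\,Z_3>0\big].\tag{A.2}$$

**Step 2: Two priors.** Let $\nu_0$ be the law of a sum of $K$ independent uniform signs. Let $\nu_1$ be its law given that the product of the signs is $1$. This conditioning has density one plus the product, so the two laws have equal moments of orders below $K$. As $4$ divides $K$, their characteristic functions are
$$\chi_0(t)=\cos^Kt,\qquad\chi_1(t)=\cos^Kt+\sin^Kt .$$

Under prior $i$, draw the $\theta_k$ independently from $\nu_i$, and write $\mathsf E_i$ for the prior mean. Suppose $z$ and $z'$ do not share a cell. Let $a$ and $a'$ be the corresponding values of $\partial_1\psi$, taken to be zero outside the cells. Then
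$$\mathsf E_i\cos\big(\omega\{G(z)-G(z')\}\big)=\chi_i(\omega a)\chi_i(\omega a').$$
Since $\chi_1\ge\chi_0\ge0$, it follows that for every $\omega$,
$$(\mathsf E_1-\mathsf E_0)\cos\big(\omega\{G(z)-G(z')\}\big)\ge\sin^{2K}(\omega)\,\mathbf 1\{z\text{ and }z'\text{ lie in cores}\}.\tag{A.3}$$

**Step 3: The mixtures are indistinguishable.** Condition on which set $D_k=C_k\cup(-C_k)$, if any, contains each observation. The law of this allocation does not depend on $\theta$. An observation in $D_k$ has density $\ell_{\theta_k}$ with respect to $Q(\cdot\mid D_k)$, where
$$\ell_t(x)=\frac{q(x+t\nabla u_k(x))}{q(x)}\,\det\big(I+tD^2u_k(x)\big).$$
The first factor is $1$ for the uniform reference. For the Gaussian reference it is the exponential of a quadratic in $t$. Thus $\ell_t$ extends to an entire function of $t$, and $|\ell_t-1|\le C\kappa h^{s-1}$ for complex $|t|\le e^2K$.

By analytic continuation, $\ell_t$ has mean one for all such $t$. The mean of $|\ell_t|^2$ is therefore at most $1+C\kappa^2h^{2s-2}$.

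Suppose $m$ observations fall in $D_k$. Their joint density $\Lambda_t=\sum_{i\ge0}c_it^i$ then satisfies $\|\Lambda_t\|_{L_1}\le\exp(C\kappa^2mh^{2s-2})$ on that disc. Cauchy's formula gives
$$\|c_i\|_{L_1}\le(e^2K)^{-i}\exp(C\kappa^2mh^{2s-2}).$$
The priors live on $[-K,K]$ and have matching moments below order $K$, so
$$\Big\|\int\Lambda_t\,(\nu_1-\nu_0)(dt)\Big\|_{L_1}\le4e^{-2K}\exp(C\kappa^2mh^{2s-2}).$$
The count $m$ is binomial with mean at most $2nh^d$, and $nh^{2s+d-2}\le\log n$. So the last exponential has mean at most $n^{C\kappa^2}\le n^{1/2}$ for small $\kappa$.

Given the allocation, both mixtures are products over $k$, and there are $O(n)$ cells. Their total variation distance is therefore $O(n^{3/2}e^{-2K})=o(1)$. The responses are known functions of the covariates and add no information.

**Step 4: Separation in case (i).** Take $\sigma=\sigma_n=2b/\pi$, and put $\Theta=\frac\pi2G(Z)$ and $\Theta'=\frac\pi2G(Z')$. By (A.1), on $\{Z_3>0\}$,
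$$\eta(Z)=\tfrac12\sigma^\alpha\{\sin(Z_1/\sigma-\Theta)+O(Kh^{s-1})\}.$$
With $t=Z_1/\sigma$, use the identity
$$\{\sin(t-\Theta)-\sin(t-\Theta')\}^2=\{1-\cos(\Theta-\Theta')\}\{1+\cos(2t-\Theta-\Theta')\}.$$
As a function of $z_1$, the amplitude $q_0(z_1)\{1-\cos(\Theta-\Theta')\}e^{-i(\Theta+\Theta')}$ is supported in $[-\frac34,\frac34]$ and has derivative $O(K/h)$. One integration by parts shows that the term containing $2t$ has expectation $O(\sigma K/h)=o(1)$. By (A.2), uniformly in $\theta$,
$$\phi_{Z_2}=\tfrac14\sigma^{2\alpha}\{U(\theta)+o(1)\},\qquad U(\theta)=\mathbb E\{1-\cos(\Theta-\Theta')\}.$$
The same formula holds for $\phi_{X_2}$, because $v_j\le\sigma^{2\alpha}$ and $w_{j2}=\mathbf 1\{j=2\}+O(h^{s-1})$.

The points $Z$ and $Z'$ both lie in cores with probability at least $c$, and they share a cell with probability $O(h)$. So (A.3) with $\omega=\pi/2$ gives $\mathsf E_0U-\mathsf E_1U\gtrsim1$. Changing one $\theta_k$ changes $U$ by $O(h^d)$. By the Efron–Stein inequality, both prior variances of $U$ are $O(h^d)$.

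**Step 5: Separation in case (ii).** The function $S_1$ is strictly increasing in $z_1$, so $\eta(z)=\operatorname{sign}(z_1-\xi(z_{-1}))$ with $|\xi|\lesssim h^s$. By (A.1) and $b|\partial_1G|\lesssim h^{s-1}$,
$$\xi(z_{-1})=bG(0,z_{-1})+O(h^{2s-1})\qquad\text{for }z_3>0.$$
Integrating over $Z_1$ in (A.2) yields
$$\phi_{Z_2}=4q_0(0)\,b\,V(\theta)+O(h^{2s-1}),\qquad V(\theta)=\mathbb E|G(0,Z_{-1})-G(0,Z'_{-1})|.$$

The same formula holds for $\phi_{X_2}$. Its term $j=2$ equals $\phi_{Z_2}\{1+O(h^{s-1})\}$, and $\phi_{Z_2}=O(h^s)$. Every other term is at most $\mathbb E(\partial_jS_2)^2\lesssim h^{2s-2}\cdot h$, since the cells now have total mass $O(h)$.

Apply (A.3) inside the representation $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$. Pairs that share a cell contribute $O(Kh)$ to $V$. Therefore
$$\mathsf E_0V-\mathsf E_1V\ge c\int_0^\infty\frac{\sin^{2K}\omega}{\omega^2}\,d\omega-O(Kh)\gtrsim K^{-1/2}.$$
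By the Efron–Stein inequality, the prior variances of $V$ are $O(K^2h^{d-1})=o(1/K)$. Also $h^{2s-1}=o(bK^{-1/2})$.

**Step 6: Conclusion.** In each case there are two numbers at distance $\gamma\gtrsim\gamma_n$ such that, under prior $i$, the score is within $\gamma/4$ of the $i$th number with probability $1-o(1)$. Suppose an estimator had error below $\gamma/4$ with probability above $2/3$ for every $\theta$. Choosing the nearer number would test the two mixtures with total error at most $2/3+o(1)$. This contradicts Step 3. ∎

### A.2 Proof of Corollary 1

Let $\Phi(x)=|x|^2/2+u(x)$, with Legendre transform $\Phi^*$. For any coupling $\pi$, the excess of its quadratic cost over the optimal cost is $2\mathbb E_\pi[\Phi(X)+\Phi^*(Z)-X\cdot Z]$. By the Hessian bounds, this lies between $\lambda^{-1}$ and $\lambda$ times $\mathbb E_\pi|X-S(Z)|^2$.

We compare $\pi_\varepsilon$ with a block coupling, as in Carlier et al. (2017). Partition $\mathbb R^d$ into cubes of side $\sqrt\varepsilon$. Let $Z''$ be a conditionally independent copy of $Z$ given its cube, and put $X=S(Z'')$. This coupling has excess cost $O(\varepsilon)$. Its KL term is the entropy of the cube label, which is $O(\log(1/\varepsilon))$.

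By optimality, $\mathbb E_{\pi_\varepsilon}|X-S(Z)|^2\lesssim\varepsilon\log(1/\varepsilon)=o(\sigma^2)$. Since $\mu$ has Lipschitz constant at most $\sigma^{\alpha-1}$, we get $\|\eta_\varepsilon-\eta\|_{L_2(Q)}=o(\sigma^\alpha)$. Both functions are bounded by $\sigma^\alpha$. The latent score thus changes by $o(\sigma^{2\alpha})$ uniformly in $\theta$, and Steps 4 and 6 apply unchanged. ∎

## B Proofs of the upper bounds

In Appendices B and C we work on the torus $\mathbb T=\mathbb R^d/4\mathbb Z^d$. Integrals and norms use normalized Lebesgue measure.

Extend $\mu$ and $\hat\mu$ by reflection. Independently replace each coordinate $x_i$ of each observation by $2-x_i$ with probability $1/2$. Since $T$ commutes with these reflections, we now have $X=S(Z)$ with $Z$ uniform on $\mathbb T$, and the scores are unchanged. Averaging an estimator over this randomization does not increase its risk.

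The density of $X$ is $p=\det DT\in[\lambda^{-d},\lambda^d]$. Write $\hat S=\hat T^{-1}$, $\hat p=\det D\hat T$ and $W=S-\hat S$, so that $\|W\|_\infty\le\lambda\delta$. The quantities $\hat\eta$, $\hat v_j$ and $\hat w_{jl}$ are computed from $(\hat\mu,\hat S)$.

The matrix $A=\operatorname{cof}D\hat T$ is symmetric and uniformly elliptic, and its rows are divergence free by Piola's identity. Put
$$Lg=A:D^2g=\operatorname{div}(A\nabla g).$$

### B.1 Proof of Theorem 2

Call a quantity *estimable* if some statistic approximates it with mean absolute error $O(\mathcal E_n)$. Since $\delta\ge n^{-1/2}$, Lemma C.2 shows that $\mathbb E[a(Z)b(X)]$ is estimable for known $a,b$ with bounded $C^\alpha$ norms. Let $\rho=\|\hat\mu-\mu\|_2$, so that $\|\hat\eta-\eta\|_2\lesssim\rho+\delta^\alpha$.

**Step 1: Weighted latent scores.** Let $w$ be a known function of $z_{-j}$ with $\|w\|_{C^\alpha}\lesssim1$. Put $H(x,z)=\hat\mu(x)-\Pi_j\hat\eta(z)$. By orthogonality,
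$$\int wv_j=\int w(\eta-\Pi_j\hat\eta)^2-\int w(\Pi_j\eta-\Pi_j\hat\eta)^2 .$$
Expanding $\mu$ around $\hat\mu$ gives
$$\int wv_j=\mathbb E[w(Z)H(X,Z)^2]+2\,\mathbb E[w(Z)H(X,Z)\{Y-\hat\mu(X)\}]+O(\rho^2+\delta^{2\alpha}).$$
The first expectation is a sum of three terms of the form $\mathbb E[a(Z)b(X)]$. In the second, replacing $Z$ by $\hat T(X)$ costs $O(\rho\delta^\alpha)$ and leaves the mean of a known bounded function of $(X,Y)$. So $\int wv_j$ is estimable. The choice $w=1$ proves the latent bound.

**Step 2: Reduction of the attributed score.** Let $s\ge3$. By the inverse function theorem, $S-\mathrm{id}$ and $\hat S-\mathrm{id}$ are bounded in $C^s$. Integration by parts in $z_j$ gives
$$w_{jl}-\hat w_{jl}=-\Pi_j\big[W_l\,\partial_j^2(S_l+\hat S_l)\big]=O(\delta).\tag{B.1}$$
Moreover $\|v_j-\hat v_j\|_1\lesssim\rho+\delta^\alpha$, and $\hat v_j$ does not depend on $z_j$. Hence
$$\int v_jw_{jl}=\int v_j\hat w_{jl}-2\int\hat v_j\,(\partial_j^2\hat S_l)\,W_l+\int\hat v_j(\partial_jW_l)^2+O(\rho^2+\delta^{2\alpha}).\tag{B.2}$$

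The first term is estimable by Step 1. In the second, $\hat v_j\partial_j^2\hat S_l$ is bounded in $C^\alpha$, and
$$W_l(Z)=\tfrac2\pi\sin\big(\tfrac\pi2X_l-\tfrac\pi2\hat S_l(Z)\big)+O(\delta^3).$$
The subtraction formula for the sine reduces this term to two expectations $\mathbb E[a(Z)b(X)]$ with $a,b$ periodic. It too is estimable.

**Step 3: Linearization of the third term.** Let $\zeta$ be $u-\hat u$ minus its mean, and let $S_t=(\hat T+t\nabla\zeta)^{-1}$. Differentiating in $t$ gives $\partial_tS_t=-\nabla(\zeta\circ S_t)$, so
$$DW=-\int_0^1D^2(\zeta\circ S_t)\,dt .$$
Both $\nabla\zeta$ and $S_t-\hat S$ are $O(\delta)$ uniformly and bounded in $C^s$. By interpolation, their derivatives of order $k\le2$ are $O(\delta^{1-k/s})$.

By the chain rule and the mean value theorem, $D^2(\zeta\circ S_t-\zeta\circ\hat S)$ is bounded by a constant times a sum of products $\|D^k\nabla\zeta\|_\infty\|D^{k'}(S_t-\hat S)\|_\infty$ with $k+k'\le2$. Expanding the determinant as well, we obtain
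$$DW=-D^2(\zeta\circ\hat S)+O(\delta^{2-2/s}),\qquad f:=p-\hat p=L\zeta+O(\delta^{2-2/s}).$$

By Lemma C.1, the known operator $\mathcal Kg=-\partial_j\partial_l\big[\{L^{-1}(g-\int g)\}\circ\hat S\big]$ has norm $O(1)$ on $L_2$. Thus $\|\partial_jW_l-\mathcal Kf\|_2\lesssim\delta^{2-2/s}$. With $\mathcal A=\mathcal K^*\hat v_j\mathcal K$,
$$\int\hat v_j(\partial_jW_l)^2=\langle f,\mathcal Af\rangle+O(\delta^{3-3/s}).$$
The error is $O(\delta^2)$ because $s\ge3$.

**Step 4: The quadratic form.** We follow the projection method of Laurent (1996). Put $\beta=s-1$. Let $\mathcal P$ project onto frequencies of size at most $R$, and set
$$\mathcal A_R=\mathcal A-(I-\mathcal P)\mathcal A(I-\mathcal P).$$
Since $f$ is bounded in $C^\beta$, replacing $\mathcal A$ by $\mathcal A_R$ costs $O(R^{-2\beta})$. The operator $\mathcal A_R$ is self-adjoint. It has $O(R^d)$ nonzero eigenvalues $\tau_i=O(1)$, with orthonormal eigenfunctions $g_i$.

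On each half of the sample, estimate $\langle f,g_i\rangle$ by the sample mean of $g_i(X)$ minus $\int g_i\hat p$. Call the results $f_i^{(1)}$ and $f_i^{(2)}$. As $p$ is bounded, both vectors have covariance $\preceq CI/n$. Therefore $\sum_i\tau_if_i^{(1)}f_i^{(2)}$ is unbiased for $\langle f,\mathcal A_Rf\rangle$, with variance $O(1/n+R^d/n^2)$.

The choice $R=n^{2/(4\beta+d)}$ gives error $O(n^{-1/2}+n^{-4\beta/(4\beta+d)})$. Recall that $\beta\ge2$. If $d\le8$, then $\beta\ge d/4$ and the second term is at most $n^{-1/2}$. If $d>8$, then $\beta(d-4)\ge d$, which is equivalent to $n^{-4\beta/(4\beta+d)}\le r_n^2$. Summing (B.2) over $j$ completes the proof. ∎

### B.2 Proof of Theorem 3

**Step 1: Upper bounds.** Apply Lemma C.3 to half of the sample, and take $\delta=Cr_n\log^{3/2}n$. The scores are bounded, so after clipping the estimator, the event that the pilot fails contributes $O(1/n)$. For $\mathcal H^\alpha$, apply Theorem 2 to the other half with $\hat\mu=\mu$.

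A tree can take different values at $X$ and $\hat S(Z)$ only if $X$ is within $\lambda\delta$ of a splitting hyperplane. This has probability $O(\delta)$. Averaging over trees gives $\|\mu\circ S-\mu\circ\hat S\|_1\lesssim\delta$ on $\mathcal F_B$, and hence $\|v_j-\hat v_j\|_1\lesssim\delta$. The plug-in latent scores therefore have error $O(\delta)$. By (B.1), so do the plug-in attributed scores.

**Step 2: Lower bounds.** After relabeling coordinates, Theorem 1 gives every term except $n^{-1/2}$. For that term take
$$\mu(x)=\tfrac14\cos(\pi x_j),\qquad u(x)=-t\cos(2\pi x_j)/(2\pi)^2 .$$
Then $p=1+t\cos(2\pi x_j)$, and
$$\phi_{Z_j}=\tfrac1{16}\big(\tfrac12+\tfrac t4\big),\qquad\phi_{X_j}=\phi_{Z_j}\int p^{-1}=\phi_{Z_j}\{1+O(t^2)\}.$$
For $t=0$ and $t=n^{-1/2}$, the samples have bounded $\chi^2$ divergence and the scores differ by order $n^{-1/2}$. Le Cam's two-point bound finishes the proof. ∎

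## C Supporting lemmas

### C.1 The linearized transport equation

**Lemma C.1 (Second-derivative bound).** *For every mean-zero $f\in L_2(\mathbb T)$, the equation $Lg=f$ has a unique mean-zero solution, which is smooth if $f$ is. It satisfies $\|g\|_{H^2}\le C(d,\lambda)\|f\|_2$.*

*Proof.* The coefficients are smooth, so existence, uniqueness and regularity follow from the Lax–Milgram theorem and elliptic regularity.

By density, it suffices to prove the bound for smooth $g$. We use a variant of the Miranda–Talenti identity. For the field $V=\nabla g\circ\hat S$, two integrations by parts give $\int\operatorname{tr}\{(DV)^2\}=\int(\operatorname{div}V)^2$. Here $\operatorname{div}V=(Lg/\hat p)\circ\hat S$, while
$$\operatorname{tr}\{(DV)^2\}=\big|(D\hat S)^{1/2}\,D^2g(\hat S)\,(D\hat S)^{1/2}\big|_F^2\ge\lambda^{-2}|D^2g(\hat S)|_F^2 .$$
A change of variables bounds $\|D^2g\|_2$. The Poincaré inequality bounds the lower-order terms. ∎

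### C.2 Expectations under the unknown coupling

**Lemma C.2 (First-order correction).** *Let $\|a\|_{C^\alpha},\|b\|_{C^\alpha}\lesssim1$. There is a function $g$, determined by $(a,b,\hat T,\delta)$, such that for every $T\in\mathcal T_s$ with $\|T-\hat T\|_\infty\le\delta$,*
$$\big|\mathbb E[a(Z)b(X)]-\mathbb Eg(X)\big|\lesssim\delta^{2\alpha}\log(1/\delta),\qquad\operatorname{Var}\{g(X)\}^{1/2}\lesssim1+\delta^{2\alpha-1}\log(1/\delta).$$

*Proof.* Put $X^0=\hat S(Z)$. After renaming $a\circ\hat T$ as $a$, the target is $\mathbb E[a(X^0)b(X)]$.

**Step 1: Expansion by scales.** Let $J=\lceil\log_2(1/\delta)\rceil$. For $0\le k\le J$, let $a_k$ be the mollification of $a$ at scale $2^{-k}$. Put $a_{-1}=0$ and $a_k'=a_k-a_{k-1}$. Then
$$\|a-a_k\|_\infty+\|a'_k\|_\infty\lesssim2^{-k\alpha},\qquad\|D^ia_k\|_\infty\lesssim2^{k(i-\alpha)}\quad(i=1,2).$$
Define $b_k$ and $b_k'$ in the same way. Telescoping gives
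$$a(y)b(x)=\sum_{k=0}^J\{a_k'(y)b_k(x)+a_{k-1}(y)b_k'(x)\}+(a-a_J)(y)\,b(x)+a_J(y)\,(b-b_J)(x).$$

Let $|x-y|\le\lambda\delta$. Since $2^{k(2-2\alpha)}\delta^2\lesssim\delta^{2\alpha}$ for $k\le J$, Taylor's formula yields
$$a_k'(y)b_k(x)=(a_k'b_k)(y)+(a_k'\nabla b_k)(y)\cdot(x-y)+O(\delta^{2\alpha}),$$
$$a_{k-1}(y)b_k'(x)=(a_{k-1}b_k')(x)-(b_k'\nabla a_{k-1})(y)\cdot(x-y)+O(\delta^{2\alpha}).$$
The last two terms of the telescoped sum equal $\{(a-a_J)b\}(y)$ and $\{a_J(b-b_J)\}(x)$, up to $O(\delta^{2\alpha})$. Collecting terms,
$$a(y)b(x)=g_0(y)+g_1(x)+F(y)\cdot(x-y)+O(J\delta^{2\alpha}),\tag{C.1}$$
where $F=\sum_k(a_k'\nabla b_k-b_k'\nabla a_{k-1})$. Summing the bounds over scales gives
$$\|g_1\|_\infty\lesssim1,\qquad\|F\|_\infty\lesssim1+J\delta^{2\alpha-1},\qquad\|DF\|_\infty\lesssim J\delta^{2\alpha-2}.$$

**Step 2: Removing the linear term.** Let $g_2$ be the mean-zero solution of
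$$Lg_2=\operatorname{div}(AF)=A:DF .$$
The energy estimate gives $\|g_2\|_2\lesssim\|F\|_2$, and Lemma C.1 gives $\|D^2g_2\|_2\lesssim\|DF\|_2$. The field $(F-\nabla g_2)\circ\hat S$ has divergence $\{A:D(F-\nabla g_2)/\hat p\}\circ\hat S=0$.

The Legendre transform of $|x|^2/2+u$ is $|z|^2/2$ plus a periodic function, and the same holds for $\hat u$. So $W=S-\hat S$ is the gradient of a periodic function, and it is orthogonal to divergence-free fields. Therefore
$$\mathbb E[F(X^0)\cdot W(Z)]=\mathbb E[\nabla g_2(X^0)\cdot W(Z)]=\mathbb Eg_2(X)-\mathbb Eg_2(X^0)+O(\delta^2\|D^2g_2\|_1).$$
The last step is Taylor's formula. It uses that each $\hat S+tW$ with $0\le t\le1$ is a diffeomorphism of $\mathbb T$ with Jacobian between $\lambda^{-1}I$ and $\lambda I$. The remainder is $O(J\delta^{2\alpha})$.

Since $X^0$ has the known density $\hat p$, (C.1) shows that $g=g_1+g_2+\int(g_0-g_2)\hat p$ has the required properties. ∎

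### C.3 A pilot map

The next lemma is an auxiliary uniform counterpart of the pointwise rate of Manole et al. (2023). We prove it because we need it for all $s>1$.

**Lemma C.3 (Uniform rate).** *There is an estimator $\hat T$, taking values among the $C^\infty$ maps in $\mathcal T_s$, such that $\|\hat T-T\|_\infty\lesssim r_n\log^{3/2}n$ with probability at least $1-1/n$ for every $T\in\mathcal T_s$.*

*Proof.* Let $h=(\log n/n)^{1/(2s+d-2)}$ and $\tau=\min(s-1,\frac12)$. Define $\mathcal Gf=\nabla\Delta^{-1}(f-\int f)$. This operator is bounded from $L_\infty$ to $C^\tau$.

**Step 1: A minimum-distance estimator.** Let $\mathcal L_h$ be a smooth Fourier cutoff at frequency $1/h$. The dyadic block of $p$ at frequency $2^k$ is $O(2^{-k(s-1)})$ uniformly, and $\mathcal G$ gains a factor $2^{-k}$ on it. Hence $\|\mathcal Gp-\mathcal L_h\mathcal Gp\|_\infty\lesssim h^s$.

The operator $\mathcal L_h\mathcal G$ is convolution with a kernel $\Gamma$. Its Fourier coefficients are $O(1/|\omega|)$ and are supported on $0<|\omega|\lesssim1/h$. As $d\ge3$,
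$$\|\Gamma\|_2^2\lesssim h^{2-d},\qquad\|\Gamma\|_\infty\lesssim h^{1-d},\qquad\|D\Gamma\|_\infty\lesssim n .$$
Let $\hat G(x)$ be the sample mean of $\Gamma(x-X)$. Bernstein's inequality on a grid of mesh $n^{-2}$ shows that, with probability at least $1-1/n$,
$$\|\hat G-\mathcal Gp\|_\infty\lesssim h^s+h^{1-d/2}\sqrt{\frac{\log n}{n}}+h^{1-d}\frac{\log n}{n}\lesssim h^s .$$

Mollification with a radial kernel preserves $\mathcal T_s$. So the class has a countable $C^1$-dense subset of smooth maps. Let $\hat T$ be the first member for which $\|\mathcal G\det D\hat T-\hat G\|_\infty$ is within $h^s$ of the infimum. On the event above, $F=\mathcal G(p-\hat p)$ satisfies $\|F\|_\infty\lesssim h^s$ and $[F]_\tau\lesssim1$.

**Step 2: An elliptic equation for the error.** Put $\zeta=u-\hat u$ and $\bar A=\int_0^1\operatorname{cof}(D\hat T+tD^2\zeta)\,dt$. Differentiating the determinant and using Piola's identity gives, in the weak sense,
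$$\operatorname{div}(\bar A\nabla\zeta)=p-\hat p=\operatorname{div}F .$$
The matrix $\bar A$ is uniformly elliptic and bounded in $C^\tau$.

We use the interior Schauder estimate in the following form (Gilbarg and Trudinger, 2001, Theorems 8.17 and 8.32, rescaled and combined with the Poincaré inequality). If $\operatorname{div}(\bar A\nabla f)=\operatorname{div}H$ on a ball $\mathcal B$ with center $x_0$ and radius $\varrho\le1$, then
$$|\nabla f(x_0)|\lesssim\varrho^{-d/2}\|\nabla f\|_{L_2(\mathcal B)}+\varrho^\tau[H]_{\tau;\mathcal B}.\tag{C.2}$$

**Step 3: Summation over annuli.** Fix $x_0$, and choose $J\asymp\log n$ with $2^{-J\tau}\le h^s$. Take a smooth dyadic partition of unity $1=\sum_{m=0}^J\chi_m$ around $x_0$. Each $\chi_m$ has support of measure $O(2^{-md})$. For $m<J$ it vanishes within distance $2^{-m-1}$ of $x_0$, and $|\nabla\chi_J|\lesssim2^J$.

Let $\zeta_m$ solve $\operatorname{div}(\bar A\nabla\zeta_m)=\operatorname{div}(\chi_mF)$ on $\mathbb T$. Then $\nabla\zeta=\sum_m\nabla\zeta_m$, and the energy estimate gives $\|\nabla\zeta_m\|_2\lesssim2^{-md/2}h^s$.

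Apply (C.2) to $\zeta_m$ with $\varrho=2^{-m-1}$. The last term in (C.2) vanishes for $m<J$. For $m=J$ it is $O(\|F\|_\infty+2^{-J\tau}[F]_\tau)=O(h^s)$. So $|\nabla\zeta_m(x_0)|\lesssim h^s$ for every $m$. Summing over $m$ gives
$$\|T-\hat T\|_\infty\lesssim h^s\log n\le r_n\log^{3/2}n .\qquad∎$$
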